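# $k$-variates++: sharp constants for bias and variance

Claude

*Autonomous unpublished manuscript*

## Abstract

$k$-variates++ (Nock, Canyasse, Boreli and Nielsen, 2016) is a variant of $k$-means++ seeding in which each center is drawn from a density attached to the selected point. Its known guarantee is $(2+\ln k)(6\phi_{\rm opt}+2\phi_{\rm bias}+2\phi_{\rm var})$. The exact ratio of noise-free $k$-means++ was found in 2026, but that result does not cover noisy centers.

We first prove the bound $(1+H_{k-1})(2\phi_{\rm opt}+\phi_{\rm bias}+\phi_{\rm var})$ for arbitrary densities, and show that none of its three coefficients can be lowered. For unbiased noise of constant variance, we then determine the worst case up to an additive $3\phi_{\rm opt}$: it is $(1+H_{k-1})(2\phi_{\rm opt}+\phi_{\rm var})$, for every $k$ and every noise level. The upper bounds extend to $\Delta$ extra centers. Even without noise this gives a new result: the ratio of oversampled $k$-means++ is $(2+o(1))\ln(k/\Delta)$ as $k/\Delta\to\infty$. Finally, we show that the original theorem fails for degenerate probe functions, and prove a corrected version with a smaller leading constant.

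## 1 Introduction

$k$-means++ picks each new center among the data, with probability proportional to the squared distance to the earlier centers. Arthur and Vassilvitskii (2007) placed its approximation ratio between $2\ln k$ and $8(2+\ln k)$. Makarychev, Reddy and Shan (2020) replaced 8 by 5. Kaplan and Naori (2026) obtained $\frac{3+\sqrt5}{2}(1+H_{k-1})$, where $H_j$ is the $j$th harmonic number. Reddy (2026) found the exact ratio, which equals $2(1+H_{k-1})$ for $k\ge19$.

In private or distributed clustering, the selected point often cannot serve as the center. Nock et al. (2016) introduced $k$-variates++ for such settings, and we know of no later improvement of their bound. Work on "noisy $k$-means++" (Bhattacharya et al., 2020; Grunau et al., 2023; Shah, 2026) treats a different model, in which the probabilities are perturbed and the centers remain data points.

The noise-free answer does not simply carry over. A center with a uniformly chosen source has expected cost $\phi_{\rm opt}+\phi_{\rm bias}+\phi_{\rm var}$ on its cluster, so Reddy's theorem suggests this sum as the coefficient of $\ln k$. We show that this guess is false for general densities and true for unbiased noise of constant variance.

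**Our contribution** — We proceed in three steps.

First, we treat arbitrary densities (Theorem 1), adapting the capping argument of Kaplan and Naori. The resulting bound is at most half that of Nock et al. on every instance.

Second, we treat unbiased densities (Theorem 2), which is the main technical result. We build on Reddy's observation that a poor center tends to be repaired by a later draw. Noise obstructs his argument, because it can put a poor center next to the points that would repair it, and these are then rarely drawn. We use two potential functions and show that one of them works for each cluster. Theorem 3 gives the lower bounds.

Third, we correct and improve the guarantee for probe functions (Theorem 4).

Section 2 states the results. Sections 3 and 4 apply them, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 $k$-variates++

Let $\mathcal A$ be a multiset of $m\ge k$ points of $\mathbb R^d$. The potential of $A\subseteq\mathcal A$ for centers $\mathcal C$ is $\phi(A;\mathcal C)=\sum_{a\in A}\min_{c\in\mathcal C}\|a-c\|^2$. Each point $a$ carries a distribution $p_a$, with mean $\mu_a$ and finite variance $v_a=\mathbb E_{X\sim p_a}\|X-\mu_a\|^2$.

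> **Algorithm ($k$-variates++ with $\Delta\ge0$ extra centers).** Start from $\mathcal C=\emptyset$. For $j=1,\dots,k+\Delta$:
>
> 1. Draw a *source* $a\in\mathcal A$. The draw is uniform if $j=1$, and otherwise proportional to the *weight* $w(a)=\min_{c\in\mathcal C}\|\wp_j(a)-c\|^2$. Stop if all weights vanish.
> 2. Draw $X\sim p_a$ and add it to $\mathcal C$.

The maps $\wp_j:\mathcal A\to\mathbb R^d$ are the *probes*. They are the identity until Theorem 4. The algorithm of Nock et al. has $\Delta=0$.

Fix an optimal partition of $\mathcal A$ into $k$ clusters, and let $c(a)$ be the centroid of the cluster of $a$. Define
$$\phi_{\rm opt}=\sum_a\|a-c(a)\|^2,\qquad \phi_{\rm bias}=\sum_a\|\mu_a-c(a)\|^2,\qquad \phi_{\rm var}=\sum_a v_a,$$
and $N=\phi_{\rm bias}+\phi_{\rm var}$. Our upper bounds never use optimality, so they hold for any reference partition into $k$ clusters. Let
$$\Gamma=1+\sum_{i=1}^{k+\Delta-1}\frac1{\max\{i,\Delta+1\}}\le 2+\ln\frac{k+\Delta}{1+\Delta},\qquad 
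\Psi(s,N)=\Big(\frac{\sqrt N+\sqrt{N+4s}}2\Big)^2 .$$
For $\Delta=0$ we have $\Gamma=1+H_{k-1}$.

**Theorem 1.** *For all data and all densities,*
$$\mathbb E\,\phi(\mathcal A;\mathcal C)\le\Gamma\,\Psi(\phi_{\rm opt},N)\le\Gamma\,(2\phi_{\rm opt}+\phi_{\rm bias}+\phi_{\rm var}).$$

(Proof in A.2.) Without noise, $\Psi=\frac{3+\sqrt5}2\phi_{\rm opt}$, which is the constant of Kaplan and Naori.

The densities are *unbiased* if $\mu_a=a$ for every $a$. We measure the variation of the variance within clusters by
$$\phi_{\rm het}=\sum_{\text{clusters }A}\ \min_{v_0\ge0}\sum_{a\in A}|v_a-v_0|\ \le\ \phi_{\rm var}.$$

**Theorem 2.** *For unbiased densities,*
$$\mathbb E\,\phi(\mathcal A;\mathcal C)\le\Gamma\,(2\phi_{\rm opt}+\phi_{\rm var}+\phi_{\rm het})+3(\phi_{\rm opt}+\phi_{\rm het}).$$
*In particular, if $v_a$ is constant on each cluster and $\Delta=0$, then*
$$\mathbb E\,\phi(\mathcal A;\mathcal C)\le(1+H_{k-1})(2\phi_{\rm opt}+\phi_{\rm var})+3\phi_{\rm opt}.\tag{1}$$

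(Proof in A.3.) No symmetry or tail condition is required, and the shape of the noise may vary from point to point.

**Theorem 3.** *Let $\Delta=0$ and $\varepsilon>0$.*

1. *For every $k\ge2$ and $\alpha,B,V\ge0$, some instance has $(\phi_{\rm opt},\phi_{\rm bias},\phi_{\rm var})$ within $\varepsilon$ of $(\alpha,B,V)$ and expected potential at least $(1+H_{k-1})(\alpha+B+V)-\varepsilon$.*
2. *For every $k\ge2$ and $\alpha,V\ge0$, some instance with the same centered additive noise at every point has $(\phi_{\rm opt},\phi_{\rm var})$ within $\varepsilon$ of $(\alpha,V)$ and expected potential at least $(1+H_{k-1})(2\alpha+V)-\varepsilon$.*
3. *For every $c<2$ and all large $k$, some instance has expected potential greater than $(2+\ln k)(c\,\phi_{\rm opt}+\phi_{\rm bias}+\phi_{\rm var})$.*
4. *Allow a non-optimal reference partition. For each ratio $N/\phi_{\rm opt}$ in a dense subset of $(0,\infty)$ and all large $k$, some instance has expected potential at least $(1-\varepsilon)\Gamma\,\Psi(\phi_{\rm opt},N)$.*

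(Proof in A.4.) We make three remarks.

First, parts 1 and 3 show that no coefficient in the linear bound of Theorem 1 can be lowered while the others are kept. Since $\Psi(s,N)\le\frac43(s+N)$, the nonlinear bound is within a factor $4/3$ of the worst case for every $k$ and all values of the three parameters.

Second, part 2 shows that (1) is exact up to its last term. Some such term is needed, since $k$-means++ has ratio 5 at $k=2$. With no noise and $\Delta=0$, Reddy's exact ratio remains sharper than (1), by at most 3.

Third, for $k$-means++ with $\Delta\ge1$ extra centers, Kaplan and Naori place the ratio between $2B_{k,\Delta}$ and $\frac{3+\sqrt5}2B_{k,\Delta}$. Their factor satisfies $B_{k,\Delta}\sim\ln(k/\Delta)$ as $k/\Delta\to\infty$. Theorem 2 bounds the ratio by $2\ln\frac{k+\Delta}{1+\Delta}+7$, so the leading constant is 2. Their upper bound remains better for moderate $k/\Delta$.

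We now allow general probes. Nock et al. call them *$\eta$-stretching* if
$$\frac{\phi(A;\mathcal C)}{\phi(A;\{a_0\})}\le(1+\eta)\frac{\phi(\wp_j(A);\mathcal C)}{\phi(\wp_j(A);\{\wp_j(a_0)\})}\tag{2}$$
for every $j$, every optimal cluster $A$, every $\mathcal C$ of size at most $k$, and every $a_0\in A$ for which the right denominator is nonzero. They state the bound $(2+\ln k)((6+4\eta)\phi_{\rm opt}+2N)$ under this condition.

A further hypothesis is needed. Take $\mathcal A=\{0,1\}$, $k=2$, Diracs at the points, and $\wp_j\equiv1/2$. Condition (2) is vacuous and the stated bound is 0, but the expected potential is $1/2$. The next theorem controls the probes by their first two moments.

**Theorem 4.** *Let $\Delta=0$. Each probe may be random and may depend on earlier draws. Suppose that each cluster $A$, with centroid $c_A$, has constants $\alpha_A,\zeta_A$ such that the centroid $c_{A,j}$ of $\wp_j(A)$ always satisfies*
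$$\sum_{a\in A}\|\wp_j(a)-c_{A,j}\|^2\le\alpha_A,\qquad |A|\,\|c_{A,j}-c_A\|^2\le\zeta_A .$$
*Put $\alpha=\sum_A\alpha_A$, $\zeta=\sum_A\zeta_A$ and $\Phi=\Psi(\alpha,(\sqrt N+\sqrt\zeta)^2)$. Then*
$$\mathbb E\,\phi(\mathcal A;\mathcal C)\le\phi_{\rm opt}+\big(1+\sqrt{H_{k-1}+9}\big)^2\,\Phi .$$
*Suppose the probes are $\eta$-stretching, and a probe that is constant on a cluster maps it to its centroid. Then one may take $\alpha=(1+\eta)\phi_{\rm opt}$ and $\zeta=\eta\phi_{\rm opt}$, which gives $\Phi\le(2+4\eta)\phi_{\rm opt}+2N$.*

(Proof in A.5.) The factor in front of $\Phi$ is $(1+o(1))\ln k$.

## 3 Reductions from $k$-variates++

**Distributed clustering.** In the protocol of Nock et al., the data is split among nodes. A node is chosen in proportion to its current potential and returns one of its points uniformly. Assume that the first node is chosen in proportion to its size; this agrees with their uniform choice when the sizes are equal. The protocol is then $k$-variates++ with $p_a$ uniform on the node holding $a$.

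Let $\phi^F_s$ be the sum of squared distances from the points to the centroids of their nodes. As they observe, $\phi_{\rm var}=\phi^F_s$ and $\phi_{\rm bias}\le2\phi_{\rm opt}+2\phi^F_s$. Theorem 1 gives
$$\mathbb E\,\phi(\mathcal A;\mathcal C)\le(1+H_{k-1})(4\phi_{\rm opt}+3\phi^F_s).$$

| Setting | Reference | Earlier | Here |
|---|---|---|---|
| Arbitrary densities | Nock et al. | $6\phi_{\rm opt}+2N$ | $\Psi\le2\phi_{\rm opt}+N$ |
| Unbiased, constant variance | Nock et al. | $8\phi_{\rm opt}+2\phi_{\rm var}$ | $2\phi_{\rm opt}+\phi_{\rm var}$ (optimal) |
| Stretching probes, as in Theorem 4 | Nock et al. | $(6+4\eta)\phi_{\rm opt}+2N$ | $(2+4\eta)\phi_{\rm opt}+2N$ |
| Distributed | Nock et al. | $10\phi_{\rm opt}+6\phi^F_s$ | $4\phi_{\rm opt}+3\phi^F_s$ |
| No noise, $\Delta\ge1$ | Kaplan and Naori | $2.618\,\phi_{\rm opt}$ | $2\phi_{\rm opt}$ (optimal) |

*Table 1. Leading coefficients of $\ln k$, or of $\ln(k/\Delta)$ in the last row.*

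## 4 Direct use of $k$-variates++

For differential privacy, Nock et al. add independent Laplace noise to each coordinate of the source. If its standard deviation is $\sigma$, the densities are unbiased and $v_a=d\sigma^2$. Hence (1) gives
$$\mathbb E\,\phi(\mathcal A;\mathcal C)\le(2H_{k-1}+5)\,\phi_{\rm opt}+(1+H_{k-1})\,md\sigma^2 .$$
The same holds for Gaussian noise. The algorithm is unchanged, so its privacy properties are unaffected.

## 5 Discussion and Conclusion

Bias and variance each cost exactly a factor $1+H_{k-1}$ in the worst case. For unbiased noise of constant variance, this cost adds to the sharp noise-free cost with no interaction at leading order.

Two questions remain open. We do not know whether $\phi_{\rm het}$ can be removed from Theorem 2. Also, $\Psi$ is asymptotically exact for arbitrary reference partitions, but for optimal partitions and biased densities our bounds can differ by a factor of up to $4/3$.

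## Appendix on Proofs

Section A.1 contains the common accounting. Sections A.2 to A.5 prove Theorems 1 to 4.

We write $\phi_{\rm opt}(A)$ and $N_A$ for the contributions of a cluster $A$, and $r^+=\max\{r,0\}$. We use the centroid identity $\phi(A;\{X\})=\phi_{\rm opt}(A)+|A|\,\|X-c_A\|^2$. We also use
$$(p^2-\theta)(\theta-q^2)\le\theta(p-q)^2,\tag{3}$$
which holds because the difference of the two sides is $(\theta-pq)^2$.

### A.1 Charging wasted draws

This is Dasgupta's (2013) argument, with the price adjusted for extra centers.

After the first draw, the cluster of the first source is *closed* and the others are *open*. Let $\Theta$ be the total sampling weight. Suppose each open cluster $A$ has a nonincreasing value $f_A\ge0$, and that the next draw is a *hit* on $A$ with probability $f_A/\Theta$. A hit closes $A$. Every other draw is a *miss*.

Let $u$ count the open clusters, $M$ the past misses and $t$ the remaining draws, so that $u+\Delta=t+M$. Define
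$$U=\sum_{A\text{ open}}f_A,\qquad P=\frac U{u+\Delta},\qquad \ell_t=\max\{t,\Delta+1\},\qquad\gamma_t=\sum_{i=1}^t\frac1{\ell_i},$$
with $P=0$ when $u=0$. Then $\Theta\ge U\ge\ell_tP$ and $\Gamma=1+\gamma_{k+\Delta-1}$. Each miss is *charged* the value of the price $P$ just before it. Primes denote values after the next draw.

**Lemma 5.** *On a miss, $P'\le P$. Also $\mathbb E[P'\mid\text{hit}]\le P$. The expected final value of $U$ is at most the expected total charge.*

*Proof.* The first claim is clear. Given a hit, the mean of $U'$ is at most $U-\sum f_A^2/U\le U(1-1/u)$. For $u\ge2$ we have $(1-1/u)/(u+\Delta-1)\le1/(u+\Delta)$, and for $u=1$ we have $P'=0$. This proves the second claim.

Hence the expected increase of $MP$ at a draw is at most the expected charge. Initially $MP=0$, and at the end $MP=U$. ∎

### A.2 Proof of Theorem 1

The number $\Psi(s,N)$ is the largest $\psi\ge0$ with $\psi-s\le\sqrt{\psi N}$. By Cauchy–Schwarz,
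$$\sum_A\Psi(s_A,N_A)\le\Psi\Big(\sum_A s_A,\sum_A N_A\Big).\tag{4}$$
Moreover, $\Psi=s+N/2+\sqrt{N^2/4+Ns}$ lies between $s+N$ and $2s+N$. If $\Psi=1$, then $s+N=1-\sqrt N+N\ge3/4$, which gives the factor $4/3$ quoted in Section 2. Finally,
$$s+\frac N{1-s/\psi}\le\psi\qquad\text{whenever }\psi>\Psi(s,N).\tag{5}$$

Capping the weights, as in the next lemma, is the idea of Kaplan and Naori.

**Lemma 6.** *Suppose that the probes of $A$ have potential at most $\alpha$ about their centroid, and that $\sum_{a\in A}w(a)>\psi>\alpha$. Choose $\theta>0$ with $\sum_{a\in A}(w(a)-\theta)^+=\psi$. Then the law proportional to $\min\{w(a),\theta\}$ is at most $(1-\alpha/\psi)^{-1}$ times the uniform law on $A$.*

*Proof.* Apply (3) to each pair with $w(a)>\theta>w(a')$, using $\sqrt{w(a)}-\sqrt{w(a')}\le\|\wp(a)-\wp(a')\|$. The squared distances between probes sum to at most $|A|\alpha$ over unordered pairs. So $\psi\sum_{a'}(\theta-w(a'))^+\le\theta|A|\alpha$. It follows that $\sum_a\min\{w(a),\theta\}\ge\theta|A|(1-\alpha/\psi)$, and each term of this sum is at most $\theta$. ∎

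Fix $\psi_A>\Psi(\phi_{\rm opt}(A),N_A)$, and set $f_A=(\phi(A;\mathcal C)-\psi_A)^+$. When a source $a$ is drawn in an open cluster with $f_A>0$, declare a hit with probability $\min\{w(a),\theta\}/w(a)$. The total hit weight of $A$ is then $f_A$, as A.1 requires.

Let $Z_A=\psi_A$ for open clusters and $Z_A=\phi(A;\mathcal C)$ for closed ones, and put $Z=\sum_AZ_A$. By Lemma 6, the centroid identity and (5), the mean of $Z_A$ just after a hit on $A$ is at most $\psi_A$. The same holds for the uniform first draw. Thus $\mathbb EZ\le\sum_A\psi_A$ at all times.

The weight of misses is at most $Z$, so a draw has expected charge at most $PZ/\Theta\le Z/\ell_t$. The final potential is at most $U+Z$. Lemma 5 therefore bounds its mean by $\Gamma\sum_A\psi_A$. Let each $\psi_A$ decrease to its lower limit and apply (4). ∎

### A.3 Proof of Theorem 2

Take $f_A=\phi(A;\mathcal C)$, so that the first source drawn in a cluster closes it. We bound the charges of each cluster separately.

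The following ingredients come from Reddy's noise-free analysis: pairing excess with deficit, the triangle-inequality split in (7), and the clock in the last step. His paper also contains the noise-free case of the first bound in Lemma 7. The noise-free case of the second bound is due to Makarychev et al.

**Notation.** Fix a cluster $A$ and put its centroid at the origin. Divide all potentials, total weights and prices by $|A|$. Brackets $\langle\cdot\rangle$ denote the mean over independent uniform $x,z\in A$ and over $X\sim p_x$. The symbol $\mathbb E_x$ averages over $X\sim p_x$ only.

Let $v_0$ attain the minimum in the definition of $\phi_{\rm het}$, and set
$$\sigma^2=\langle\|x\|^2\rangle,\qquad e_x=(v_x-v_0)^+,\qquad\bar e=\langle e_x\rangle,\qquad b=2\sigma^2+2\bar e+v_0 .$$
Since $v_0+2e_x=v_x+|v_x-v_0|$, summing over clusters gives
$$\sum_A|A|\,b=2\phi_{\rm opt}+\phi_{\rm var}+\phi_{\rm het},\qquad\sum_A|A|(\sigma^2+\bar e)\le\phi_{\rm opt}+\phi_{\rm het}.\tag{6}$$

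A *state* is the function $w(z)=\min_{c\in\mathcal C}\|z-c\|^2$ on $A$, for some finite nonempty $\mathcal C$. Its cost is $\phi=\langle w(z)\rangle$ and its *excess* is $y=y(w)=\phi-b$. Adding the center $X$ gives the state $w^X$. The state of the single center $X$ has excess
$$Y=\|X\|^2+\sigma^2-b\ \ge\ y(w^X).$$

**Lemma 7.** *Every state satisfies $\langle w(x)\,y(w^X)\rangle\le\phi\min\{y/2,\ 3(\sigma^2+\bar e)\}$.*

*Proof.* Put $\rho=\|x-z\|^2+e_x+e_z$. Unbiasedness and Jensen's inequality give $\mathbb E_xw^X(z)\le\min\{w(z),\rho+v_0\}$. So $2\langle w(x)w^X(z)\rangle\le\langle J\rangle$, where
$$J=w(x)\min\{w(z),\rho+v_0\}+w(z)\min\{w(x),\rho+v_0\}.$$
Let $w_-\le w_+$ be the values $w(x),w(z)$ in order. The triangle inequality gives $w_+\le4\max\{w_-,\rho\}$, hence $w_+\min\{w_-,\rho\}\le4w_-\rho$. We obtain the two bounds
$$J\le w_+w_-+w_-(\rho+v_0),\qquad J\le5w_-\rho+(w_++w_-)v_0 .$$
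For $E\subseteq A$, expanding the square gives $\langle\mathbf 1_E(x)\mathbf 1_E(z)\rho\rangle\le2(\sigma^2+\bar e)\langle\mathbf 1_E(x)\rangle$. Integrating over the superlevel sets $E$ of $w$ yields $\langle w_-\rho\rangle\le2(\sigma^2+\bar e)\phi$.

Thus $\langle J\rangle\le\phi^2+b\phi$ and $\langle J\rangle\le2\phi\,(b+3\sigma^2+3\bar e)$. Halve these and subtract $b\phi$. ∎

The next lemma is the core of the proof. Informally, $bT+F(T,w)$ bounds the expected number of further draws in $A$ during a time $T$, when each point is drawn at a rate given by its weight.

**Lemma 8.** *There is a function $R(w)$, positive when $y>0$, with the following properties. For $T>0$, put $\lambda=2/T$ and*
$$F(T,w)=\begin{cases}Ty,&y\le0,\\[2pt] \min\Big\{1,\dfrac{2y}{\lambda+R(w)}\Big\},&y>0.\end{cases}$$
*Then, for every state $w$:*

- *(a) $F(T,w)$ does not increase when centers are added;*
- *(b) $\langle w(x)F(T,w^X)\rangle\le b$;*
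- *(c) $y+\langle w(x)(F(T,w^X)-F(T,w))\rangle\le\partial_TF(T,w)$, where $\partial_T$ is the right derivative.*

*Proof.* **Reduction of (c).** If $y\le0$, then (c) follows from (a). If $F(T,w)=1$, it follows from (b). So it suffices to prove (c) when $y>0$ and $S:=\lambda+R(w)>2y$. In that range,
$$F=2y/S,\qquad\partial_TF=y(1-R/S)^2 .$$

**Reduction of (b).** Put $h_x=\|x\|^2+e_x$ and $y_x=h_x-\sigma^2-2\bar e$. Then $\mathbb E_xY\le y_x$ and $\langle y_x\rangle=-\bar e$. Since $F\le Ty$ in every state,
$$\mathbb E_xF(T,w^X)\le Ty_x .$$
If no $y_x$ is positive, (b) follows at once. We then take $R$ as in Case 1 below, where the proofs of (a) and (c) do not use the case hypothesis.

Otherwise, rescale lengths so that $\sigma^2+2\bar e=1$. Then $y_x=h_x-1$ and $b=2-2\bar e+v_0$. Define
$$\delta_z=(1-h_z)^+,\qquad\beta=\langle\delta_z\rangle>0,\qquad p=\langle\mathbf 1_{\delta_z>0}\rangle,\qquad s=\langle\delta_zh_z\rangle/\beta\in[0,1).$$
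We have $\langle y_x^+\rangle=\beta-\bar e$. Cauchy–Schwarz gives $1-s=\langle\delta_z^2\rangle/\beta\ge\beta/p$.

Let $\nu$ be the law on $A$ proportional to $\delta_z$. Put $q^2=\mathbb E_\nu w(z)$ and $D(\xi)=\mathbb E_\nu\|\xi-z\|^2$. The triangle inequality in $L^2(\nu)$ gives $\sqrt{w(x)}\le q+\sqrt{D(x)}$. Hence, by Cauchy–Schwarz,
$$w(x)\,\frac{2\omega}{\lambda+r}\le Tq^2\omega+\frac{2\omega D(x)}r\qquad(\omega,r>0).\tag{7}$$
The sources with $y_x\le0$ contribute at most $-T\beta q^2$ to the left side of (b), and $\langle y_x^+\rangle\le\beta$. It therefore suffices to find numbers $g_x$, for the sources with $y_x>0$, such that
$$w(x)\,\mathbb E_xF(T,w^X)\le Tq^2y_x+g_x,\qquad\langle g_x\mathbf 1_{y_x>0}\rangle\le b.\tag{8}$$

**Case 1: $\beta(1+s)\le1/2$.** Take $R(w)=\phi/2=(y+b)/2$. For fixed $T$, we then have $F=f(y)$ with $f$ nondecreasing and concave on $[-b,\infty)$. This proves (a).

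*Proof of (b).* Jensen's inequality gives $\mathbb E_xF(T,w^X)\le f(y_x)$. By (7) we may take $g_x=4y_xD(x)/(y_x+b)$. For $h_x>1$,
$$D(x)\le(\sqrt{h_x}+\sqrt s)^2\le(1+s)(1+h_x),\qquad y_x+b\ge(1-\bar e)(1+h_x).$$
Therefore
$$\langle g_x\mathbf 1_{y_x>0}\rangle\le\frac{4(1+s)(\beta-\bar e)}{1-\bar e}\le\frac{2-4\bar e}{1-\bar e}\le2-2\bar e\le b .$$

*Proof of (c).* Let $y_*=\min\{y/2,3b/2\}$. Lemma 7 and Jensen's inequality give $\langle w(x)F(T,w^X)\rangle\le\phi f(y_*)$. Since $\phi=2R$, property (c) follows from
$$f(y_*)\le\frac{y(2S+R)}{2S^2}.\tag{9}$$

- If $y\le7b$, then $R\le4b$ and $f(y_*)\le y/(S-y/4)$. Since $S>2y$, we have $(2S+R)(S-y/4)-2S^2=Sb/2-Ry/4\ge0$. This gives (9).
- If $y>7b$, then $y_*\le y/4$. So $f(y_*)\le(y/2)/(S-3y/8)\le y/S$, which gives (9) again.

**Case 2: $\beta(1+s)>1/2$.** Take $R(w)=\langle\delta_zw(z)\rangle+\beta s\,y$.

Suppose $y>0$, and put $\kappa=b-\sigma^2\ge1$. By the centroid identity, every center has squared norm at least $\kappa+y$. If $\delta_z>0$, then (3) gives
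$$w(z)\ge(\sqrt{\kappa+y}-\|z\|)^2\ge y(1-\|z\|^2/\kappa)\ge y\delta_z .$$
Since $\beta s=\langle\delta_z(1-\delta_z)\rangle$, it follows that
$$0<R(w)\le\langle w(z)\mathbf 1_{\delta_z>0}\rangle.\tag{10}$$

*Proof of (a).* The only case to check is $S>2y$ with a new excess $y-\tau>0$. Then $R$ falls by at most $(1+\beta s)\tau\le2\tau$. So the new value of $F$ is at most $2(y-\tau)/(S-2\tau)\le2y/S$.

*Proof of (c).* A source with $\delta_x>0$ has $\mathbb E_xF(T,w^X)\le0$, and no source increases $F$. By (10), the left side of (c) is at most $y-RF=y(1-2R/S)\le y(1-R/S)^2$.

*Proof of (b).* The state of the single center $X$ has $R=\beta(D(X)+sY)=\beta(Y+Q(X))$, where
$$Q(\xi)=s\|\xi\|^2-2\,\xi\cdot\bar z+s_0+\kappa(1-s),\qquad\bar z=\mathbb E_\nu z,\quad s_0=\mathbb E_\nu\|z\|^2 .$$
Here $\|\bar z\|^2\le s_0\le s$. If $s>0$, the minimum of $Q$ is at least $(1-s)(\kappa-s_0/s)\ge0$. If $s=0$, then $Q=\kappa$. In both cases $\sqrt Q$ is the norm of an affine map, so it is convex. Unbiasedness gives
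$$\mathbb E_x\sqrt{Q(X)}\ge\sqrt{Q(x)},\qquad\mathbb E_xQ(X)=Q(x)+sv_x .$$

Put $\chi=Y^+/(Y^++Q(X))$, with $\chi=0$ when $Y\le0$. Put $G=\mathbb E_x[Y^++Q(X)]$. Since $Q(X)=(1-\chi)(Y^++Q(X))$, Cauchy–Schwarz gives $Q(x)\le(1-\mathbb E_x\chi)\,G$. Also,
$$Y^++Q(X)=D(X)+Y^+-(1-s)Y\ge D(X),$$
so $G\ge D(x)$ by convexity of $D$. Combining these facts,
$$D(x)\,\mathbb E_x\chi\le G-Q(x)=\mathbb E_xY^++sv_x .\tag{11}$$

Now fix $x$ with $y_x>0$. Choose $\pi\in[0,1]$ with $\pi\,\mathbb E_xY^+=\min\{y_x,\mathbb E_xY^+\}$; this quantity is at least $\mathbb E_xY$. Let $F_X$ be the value of $F$ for the single center $X$. By (a) and $F_X^+\le TY^+$,
$$F(T,w^X)\le F_X\le\pi F_X^++T(Y-\pi Y^+).$$
The last term has nonpositive mean. Inequality (7) gives $w(x)F_X^+\le Tq^2Y^++2D(x)\chi/\beta$. By (11), the first part of (8) therefore holds with $g_x=2(y_x+sv_x)/\beta$.

Since $v_x\le v_0+e_x$,
$$\langle g_x\mathbf 1_{y_x>0}\rangle\le2-2\bar e\,\frac{1-s}\beta+v_0\,\frac{2s(1-p)}\beta .$$
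We have $(1-s)/\beta\ge1/p\ge1$. The case hypothesis gives $2s(1-s)\le1/2<\beta(1+s)$, and hence
$$2s(1-p)\le\frac{2s(1-s)-2s\beta}{1-s}\le\beta .$$
So $\langle g_x\mathbf 1_{y_x>0}\rangle\le2-2\bar e+v_0=b$. ∎

**From one cluster to the algorithm.** For $\gamma,P>0$, define
$$\mathcal V(\gamma,P,w)=\gamma b+P\,F(\gamma/P,w),$$
and extend it by continuity to $\gamma,P\ge0$. It equals $\gamma\phi$ if $y\le0$, and $\gamma b+\min\{P,\,2\gamma Py/(2P+\gamma R)\}$ otherwise. Thus it is nonnegative, and it is nondecreasing and concave in each of $\gamma$ and $P$. By (a), it does not increase when centers are added.

With $t$ draws left, give $A$ the *reserve* $\mathcal V(\gamma_t,P,w)$ if it is closed, and $\gamma_{t-1}b$ if it is open (with $\gamma_{-1}=0$). We claim that at each draw the expected fall of the reserve is at least the expected charge for a miss in $A$. In the following computations, all expectations are multiplied by $\Theta$.

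*Suppose $A$ is closed.* If $P=0$, the price stays zero and the claim is clear. Otherwise, let $T=\gamma_t/P$ and $r=b+\partial_TF(T,w)\ge0$. This $r$ is the right derivative of $\mathcal V$ in $\gamma$.

- A draw in $A$ is charged $P$ and leaves a reserve of at most $\mathcal V(\gamma_t,P,w^X)$. By (c), these draws contribute at most $Pr$ to the charge plus the change of reserve.
- The draws outside $A$ have weight at least $U\ge\ell_tP$. Conditioned on such a draw, $\mathbb EP'\le P$ by Lemma 5. By concavity in $P$ and then in $\gamma$, the conditional mean of the new reserve is at most $\mathcal V(\gamma_{t-1},P,w)\le\mathcal V(\gamma_t,P,w)-r/\ell_t$. These draws contribute at most $-Pr$.

*Suppose $A$ is open.* There is no charge in $A$. If $t=1$, the reserve is zero before and after the draw. For $t\ge2$, put $P_A=(U-f_A)/(u-1+\Delta)$, or $P_A=0$ if $u=1$.

- A draw in $A$ leaves a price of at most $P_A$. By (b), these draws contribute at most $P_Ab$.
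- The other draws have weight at least $U-f_A\ge\ell_{t-1}P_A$, and each lowers the reserve by $b/\ell_{t-1}$. They contribute at most $-P_Ab$.

This proves the claim.

If the first source lies in $A$, the mean cost of $A$ after that draw is $2\sigma^2+\langle v_x\rangle\le b$. Since $\mathcal V\le\gamma\phi$, the initial reserve has mean at most $(\Gamma-1)b$, whether $A$ starts open or closed. This bounds the expected total charge in $A$.

By Lemma 7, the mean cost of $A$ just after it closes is at most $b+3(\sigma^2+\bar e)$, and this cost never increases. By Lemma 5, the charges pay for the clusters that remain open. Summing over clusters and using (6) proves the theorem. ∎

### A.4 Proof of Theorem 3

**Parts 1 and 2.** We add noise to Reddy's "reservoir" instance. Place $n$ points at distance $\sqrt{\alpha/n}$ from the origin, and $k-1$ *far* points at distance $\sqrt\Lambda$, each on its own coordinate axis. Let $e,e'$ be two further coordinate vectors.

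A cluster containing a far point and another point costs at least $\Lambda/2$. So for $\Lambda>2\alpha$ the optimal partition isolates the far points, and $\phi_{\rm opt}=\alpha(1-1/n)$.

- For part 1, give each of the $n$ points the law of $\sqrt{B/n}\,e\pm\sqrt{V/n}\,e'$, with a uniform sign. Give each far point the Dirac at itself. Put $b=\alpha+B+V$.
- For part 2, add the noise $\pm\sqrt{V/m}\,e$ to every source. Put $b=2\alpha+V$.

Let $n\to\infty$. The parameters converge to the stated values, and the first source is among the $n$ points with probability tending to 1. From then on, these points have total weight $b+o(1)$. A far point has weight $\Lambda+o(1)$ until it is drawn, and $o(1)$ afterwards. The lower limit of the expected potential is therefore at least
$$b+\Lambda\Big(1-\prod_{i=1}^{k-1}\frac{i\Lambda}{i\Lambda+b}\Big).$$
This tends to $(1+H_{k-1})b$ as $\Lambda\to\infty$.

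**Parts 3 and 4.** Fix a rational $x\in(0,1)$, an integer $K\ge1$ and $h\in\{0,1\}$. Take $n\ge k^2$ with $xn$ an integer. On one axis, with positions in units of $n^{-1/2}$, place three groups:

| Group | Number of points | Position | Density |
|---|---|---|---|
| I | $Kn$ | $-h$ | Dirac at $0$ |
| II | $(1-x)n$ | $0$ | Dirac at $x$ |
| III | $xn$ | $1$ | Dirac at $0$ |

Add $k-2$ far points at the unit vectors of other axes, each with the Dirac at itself. The reference clusters are I, II $\cup$ III, and the singletons. Thus $\phi_{\rm opt}=x(1-x)$ and $N=Kh^2+x^3$.

For $h=1$ this partition is optimal. Indeed, failing to isolate a far point costs at least $1/2$, and the other split of the axis costs $K(1-x)/(K+1-x)>x(1-x)$.

Suppose that the first center is on the axis, and that the three groups keep total weight at least a constant $b$. We claim that the expected final potential is at least $(b-o(1))\ln k$ as $k\to\infty$.

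An undrawn far point has weight in $[1,1+1/n]$. So while $i$ of them remain, the next source is on the axis with probability at least $b/(b+i+1)$. The final number $J$ of undrawn far points is the number of axis draws after the first center, minus one. Let $i_0=\lceil\ln^2k\rceil$, and consider the first draw at each level $i\ge i_0$. Then $J$ stochastically dominates
$$\min\Big\{i_0,\ \sum_{i=i_0}^{k-2}B_i-1\Big\},$$
where the $B_i$ are independent Bernoulli variables with means $b/(b+i+1)$. Their sum has mean $(b-o(1))\ln k$ and variance $O(\ln k)$. Chebyshev's inequality proves the claim.

Group I always has weight at least $Kh^2$. With probability $1-\frac{1-x}{K+1}-o(1)$, the first center is $0$. In that event group II is never drawn, and the three groups keep weight exactly $Kh^2+x$. Hence
$$\mathbb E\,\phi(\mathcal A;\mathcal C)\ge\Big(Kh^2+x-\frac{x(1-x)}{K+1}-o(1)\Big)\ln k .$$

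For $h=1$, the constant equals $N+(1+x-\frac1{K+1})\phi_{\rm opt}$. Taking $x$ near 1 and $K$ large proves part 3.

For $h=0$, the constant tends to $x=\Psi(x(1-x),x^3)$ as $K\to\infty$. The ratios $N/\phi_{\rm opt}=x^2/(1-x)$ are dense in $(0,\infty)$, which proves part 4. ∎

### A.5 Proof of Theorem 4

Weights may now increase between draws, so we compare them with a monotone quantity. Fix $\psi_A>\Psi(\alpha_A,(\sqrt{N_A}+\sqrt{\zeta_A})^2)$ and put $\psi=\sum_A\psi_A$. By (4) and Minkowski's inequality, it suffices to prove the bound with $\psi$ in place of $\Phi$.

Let $W_A=|A|\min_{c\in\mathcal C}\|c_A-c\|^2$, and let $w(A)$ be the total weight of $A$. Minkowski's inequality and the centroid identity give
$$\big|\sqrt{w(A)}-\sqrt{W_A}\big|\le\sqrt{\alpha_A+\zeta_A}\le\sqrt{\psi_A},\qquad w(A)\le\alpha_A+(\sqrt{W_A}+\sqrt{\zeta_A})^2 .\tag{12}$$

Define hits by capping, as in A.2, so that an open cluster has hit weight $g_A=(w(A)-\psi_A)^+$. Let $Z_A=\psi_A$ while $A$ is open, and let $Z_A$ be the last expression in (12) afterwards. As before, Lemma 6 and (5) give $\mathbb EZ\le\psi$ at all times, and misses have weight at most $Z$.

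For open clusters, put
$$f_A=\Big(\big((\sqrt{W_A}-\sqrt{\psi_A})^+\big)^2-\psi_A\Big)^+,$$
and put $f_A=0$ for closed ones. This quantity is nonincreasing. By (12), open clusters satisfy
$$f_A\le g_A\le(\sqrt{f_A+\psi_A}+2\sqrt{\psi_A})^2-\psi_A\le(\sqrt{f_A}+\sqrt{8\psi_A})^2 .$$
Let $U=\sum_Af_A$ and $P=U/u$, so that $\Theta\ge uP$. We have
$$\sum_{A\text{ open}}g_A(P-f_A)=\sum_{A\text{ open}}(g_A-P)(P-f_A)\le8P\psi,$$
where the inequality is (3).

For $u\ge2$, a hit on $A$ gives $P'\le P+(P-f_A)/(u-1)$. The expected increase of $MP$ at a draw is therefore at most
$$\frac Zt+8\psi\,\frac M{u(u-1)} .$$
If $u=1$, then $M=0$ and the second term is absent.

Since $u=t+M$, the ratio $M/u$ never exceeds 1. It increases by $M/(u(u-1))$ on a hit, and by $1/u\ge M/(u(u-1))$ on a miss. So the second terms sum to at most $8\psi$, and the final $U$ has mean at most $(H_{k-1}+8)\psi$.

Every cluster satisfies $\sqrt{W_A}\le\sqrt{f_A+Z_A}+\sqrt{\psi_A}$. Minkowski's inequality then gives
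$$\mathbb E\sum_AW_A\le\big(\sqrt{H_{k-1}+9}+1\big)^2\psi .$$
Since $\phi(\mathcal A;\mathcal C)\le\phi_{\rm opt}+\sum_AW_A$, the first assertion follows.

For the second, a probe that maps $A$ to its centroid meets the moment conditions trivially. Otherwise, let $\alpha'>0$ be the potential of $\wp_j(A)$ about $c_{A,j}$. Clear the denominators in (2) and average over $a_0$ to obtain
$$\alpha'\,\phi(A;\mathcal C)\le(1+\eta)\,\phi_{\rm opt}(A)\,\phi(\wp_j(A);\mathcal C).$$
Sending a single center to infinity gives $\alpha'\le(1+\eta)\phi_{\rm opt}(A)$. Taking $\mathcal C=\{c_{A,j}\}$ gives $|A|\,\|c_{A,j}-c_A\|^2\le\eta\,\phi_{\rm opt}(A)$. Finally,
$$\Phi\le2\alpha+2N+2\zeta=(2+4\eta)\phi_{\rm opt}+2N .\qquad∎$$
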